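# Newton Methods for Semidefinite Programming with a Symmetric Schur Complement: Rigidity, Conditioning and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $XZ+ZX$ method for semidefinite programming (SDP) is an exact Newton method whose Jacobian stays well conditioned on nondegenerate problems, but its Schur complement matrix is not symmetric. We ask whether another centering equation could remove this defect. The equations considered are $\Phi(X,Z)=\mu I$, where $\Phi$ is smooth, independent of the data, and equal to $XZ$ when $X$ and $Z$ commute. Symmetry of the Schur complement for all data turns out to determine the Jacobian on the central path uniquely. At a strictly complementary, nondegenerate solution with $X,Z\ne0$, its condition number then grows exactly like $\log(1/\mu)$. If $\Phi$ is also orthogonally invariant and satisfies a solvability and definiteness condition, a pure Newton step near such a solution takes an error $\rho$ to at least $(1-o(1))\rho/\log(1/\rho)$ in the worst case. This bound is attained, in a suitable norm, by $\Phi=\int_0^1Z^sXZ^{1-s}ds$. A feasible path-following method based on this function takes one Newton step per iteration and has the usual $O(\sqrt n\log(1/\epsilon))$ bound. Under the same assumptions on the solution, its error after $k$ iterations is at most $c^k/k!$.

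## 1 Introduction

We write $\mathcal S^n$ for the real symmetric matrices of order $n\ge2$, with inner product $A\bullet B=\operatorname{tr}AB$, and $\mathcal P$ for the positive definite ones. Put $X\circ Z=\frac12(XZ+ZX)$. Given $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, let $\mathbf AX=(A_k\bullet X)_{k=1}^m$. The primal and dual problems are

$$\min\{C\bullet X:\ \mathbf AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathbf A^Ty+Z=C,\ Z\succeq0\}.$$

A triple $(X,y,Z)$ is abbreviated to $w$. It is *strictly feasible* if it satisfies the linear constraints and $X,Z\in\mathcal P$. Two assumptions are always in force.

**Assumption 1.** A strictly feasible triple exists.

**Assumption 2.** The map $\mathbf A$ is onto.

Under these assumptions, the feasible triples whose duality gap $X\bullet Z$ is at most a given number form a compact set. For each $\mu>0$, exactly one strictly feasible $w^\mu$ has $X^\mu Z^\mu=\mu I$, and these points form the central path [NN94]. The next assumption is used only where it is named.

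**Assumption 3.** There is a solution $w^*$ with $X^*+Z^*\succ0$ and $0<r=\operatorname{rank}X^*<n$, and it is primal and dual nondegenerate. That is, if $[Q_1\ Q_2]$ is orthogonal and the columns of $Q_1$ span the range of $X^*$, then the pairs $(Q_1^TA_kQ_1,\,Q_1^TA_kQ_2)$ are linearly independent and the matrices $Q_1^TA_kQ_1$ span $\mathcal S^r$.

Alizadeh, Haeberly and Overton showed that the solution is then unique [AHO97], and that the Jacobian $\mathbf J_*$ of
$$w\mapsto(\mathbf A^Ty+Z-C,\ \mathbf AX-b,\ X\circ Z)$$
at $w^*$ is nonsingular [AHO96, Theorem 1]. For feasible $w$ we have

$$\mathbf J_*(w-w^*)=(0,0,X\circ Z)+O(\|w-w^*\|^2).\tag{1}$$

The implicit function theorem gives a fixed triple $w'$ such that

$$w^\mu=w^*+\mu w'+O(\mu^2).\tag{2}$$

The $r$ smallest eigenvalues of $Z^\mu=\mu(X^\mu)^{-1}$ have exact order $\mu$, and the others have exact order one.

Nonsingularity of $\mathbf J_*$ gives the $XZ+ZX$ method local quadratic convergence, as in linear programming (LP). Unlike the LP method, however, it has a nonsymmetric Schur complement. The $XZ$ method [HRVW96, KSH97] and the Nesterov–Todd (NT) method [NT98] have symmetric Schur complements, but they symmetrize a step or freeze a scaling. The Q method of [AHO96] has both symmetry and quadratic convergence, but it changes the variables and its analysis requires simple positive eigenvalues.

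Is the nonsymmetry an accident of the formula $XZ+ZX$, or must every well-conditioned Newton extension of the LP method share it? We prove that it is unavoidable, and we determine the price of insisting on symmetry. The price is a logarithm, both in the conditioning and in the convergence rate.

Other exact Newton methods, such as the one based on $X^{1/2}ZX^{1/2}$, appear in [MT99]. General centering maps are studied in [MZ00], and many search directions are compared in [Tod99]. Newton interpretations of the NT direction are given in [TTT98], using a scaling chosen at the current iterate, and in [Hau04], using a transformation of the feasible region. Superlinear convergence with the $XZ$, NT and related directions has been obtained by tightening the neighborhood of the central path or by adding centering steps [KSS98, LSZ98, Oku20]. Smoothing methods can combine a symmetric Schur complement with fast local convergence [KN01, KN02], but they do not reduce to the interior-point method for LP. We know of no earlier result on what symmetry implies for the whole class of Newton extensions of that method.

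Section 2 defines the class and introduces the logarithmic mean method. Section 3 proves that all members of the class with a symmetric Schur complement agree with this method to first order on the central path. Section 4 derives the condition number of their Jacobian under Assumption 3. Section 5 bounds their convergence rate under a further regularity condition. Section 6 shows that the bound is attained and analyzes a path-following algorithm.

Boldface letters denote linear operators, and $M\circledast N$ is the operator $U\mapsto\frac12(NUM^T+MUN^T)$ on $\mathcal S^n$. Norms of matrices and triples are Euclidean unless stated otherwise. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Constants in local estimates may depend on the SDP.

## 2 Centering Functions

**Definition 1.** A *centering function* is a $C^2$ map $\Phi:\mathcal P\times\mathcal P\to\mathcal S^n$, independent of the data, such that

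$$\Phi(X,Z)=XZ\quad\text{whenever}\quad XZ=ZX.\tag{3}$$

Nothing is required of $\Phi$ on the boundary of the cone. Let $\mathbf E=D_X\Phi$ and $\mathbf F=D_Z\Phi$. The Newton step with target $\nu\ge0$ solves

$$\begin{bmatrix}0&\mathbf A^T&\mathbf I\\ \mathbf A&0&0\\ \mathbf E&0&\mathbf F\end{bmatrix}\begin{bmatrix}\Delta X\\ \Delta y\\ \Delta Z\end{bmatrix}=\begin{bmatrix}C-Z-\mathbf A^Ty\\ b-\mathbf AX\\ \nu I-\Phi(X,Z)\end{bmatrix}.\tag{4}$$

Call the coefficient matrix $\mathbf J$, and write $w^+(\nu)=w+\Delta w$ for the result of a full step. Elimination of $\Delta X$ and $\Delta Z$ leaves the Schur complement

$$\mathbf M=\mathbf A\mathbf E^{-1}\mathbf F\mathbf A^T.$$

This matrix is symmetric for every choice of the $A_k$ exactly when $\mathbf E^{-1}\mathbf F$ is self-adjoint. Call $(X,Z)\in\mathcal P\times\mathcal P$ a *central pair* if $XZ=\mu I$ for some $\mu>0$.

**Definition 2.** A centering function is *Schur-symmetric* if, on some open set containing all central pairs, $\mathbf E$ is invertible and $\mathbf E^{-1}\mathbf F$ is self-adjoint.

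Invertibility of $\mathbf E$ is no real restriction. Differentiating $\Phi(\mu Z^{-1},Z)=\mu I$ gives, at a central pair,

$$\mathbf F=\mu\,\mathbf E\,(Z^{-1}\circledast Z^{-1}),\tag{5}$$

so $\mathbf J$ is singular there whenever $\mathbf E$ is.

Condition (3) is a normalization of the requirement that the method extend the one used in LP.

**Lemma 1** *Let $\nu>0$, and let $\Psi:\mathcal P\times\mathcal P\to\mathcal S^n$ be $C^2$, with $\mathbf E_0=D_X\Psi(\nu I,I)$ invertible. Suppose that $\Psi+D\Psi[\Delta X,\Delta Z]=0$ whenever $X,Z,\Delta X,\Delta Z$ are diagonal in a common orthonormal basis and*
$$Z\,\Delta X+X\,\Delta Z=\nu I-XZ.$$
*Then $\Phi=\nu I+\mathbf E_0^{-1}\Psi$ is a centering function, and the equations $\Psi=0$ and $\Phi=\nu I$ have the same Newton steps.*

Proof: Fix the basis. Subtracting two solutions of the displayed equation shows that $D\Psi$ vanishes along the connected manifold of diagonal pairs with a given product. Hence $\Psi(X,Z)=\Psi(XZ,I)$ for such pairs.

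Let $B=XZ-\nu I$ and $\psi(t)=\Psi(\nu I+tB,I)$ for $0\le t\le1$. The choice $\Delta X=-tB$, $\Delta Z=0$ gives $\psi(t)=t\psi'(t)$. Thus $\psi$ is linear and $\psi(1)=\mathbf E_0B$, which is (3). A constant invertible factor does not change a Newton step. □

**The $XZ+ZX$ Method.** Here $\Phi=X\circ Z$, $\mathbf E=Z\circledast I$ and $\mathbf F=X\circledast I$. In a basis where $Z=\operatorname{Diag}(\omega_1,\dots,\omega_n)$, the operator $\mathbf E$ multiplies the $(i,j)$ entry by the arithmetic mean of $\omega_i$ and $\omega_j$.

**The Logarithmic Mean Method.** Use instead

$$\Phi_{\log}(X,Z)=\mathbf K(Z)X=\int_0^1Z^sXZ^{1-s}\,ds.\tag{6}$$

The operator $\mathbf K(Z)$ multiplies the $(i,j)$ entry by the logarithmic mean

$$\ell(\omega_i,\omega_j)=\frac{\omega_i-\omega_j}{\log\omega_i-\log\omega_j},\qquad \ell(\omega,\omega)=\omega.$$

This operator is familiar from the Kubo–Mori inner product [PT93]. We use the standard facts that $\ell(a,b)\ge\sqrt{ab}$ and that

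$$\mathbf K(Z)^{-1}W=D\log(Z)W=\int_0^\infty R_tWR_t\,dt,\qquad R_t=(Z+tI)^{-1};\tag{7}$$

see [Bha07]. By (7), the equation $\Phi_{\log}(X,Z)=W$ says that $X$ is the gradient of $Z\mapsto W\bullet\log Z$. Consequently $\mathbf E^{-1}\mathbf F$ is the Hessian $\mathbf H$ of $-W\bullet\log Z$:

$$\mathbf HU=\int_0^\infty\big(R_tWR_tUR_t+R_tUR_tWR_t\big)\,dt,\qquad W=\Phi_{\log}(X,Z).\tag{8}$$

It is always self-adjoint, and it is positive definite if $W\succ0$. In particular, $\Phi_{\log}$ is Schur-symmetric. Since (7) is homogeneous of degree $-1$ in $Z$, we have $\mathbf HZ=X$. The last row of (4) becomes

$$\Delta X+\mathbf H\,\Delta Z=\nu Z^{-1}-X.\tag{9}$$

For an explicit formula, work in an eigenbasis of $Z$ and define

$$g_{ij}=\int_0^\infty\frac{dt}{(\omega_i+t)(\omega_j+t)},\qquad g_{ijk}=\int_0^\infty\frac{dt}{(\omega_i+t)(\omega_j+t)(\omega_k+t)},\qquad a_{ijk}=\frac{g_{ijk}}{g_{ij}}.$$

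Up to sign, these integrals are divided differences of the logarithm, and $g_{ij}=1/\ell(\omega_i,\omega_j)$. Then

$$(\mathbf HU)_{ik}=\sum_j\big(a_{ijk}X_{ij}U_{jk}+a_{kji}U_{ij}X_{jk}\big).\tag{10}$$

Comparison of the integrands, and partial fractions, give

$$0<\omega_ka_{ijk}<1,\qquad \omega_ka_{ikk}=\frac1{\log(\omega_i/\omega_k)}-\frac{\omega_k}{\omega_i-\omega_k}\quad(\omega_i\ne\omega_k).\tag{11}$$

After one eigenvalue decomposition, (10) yields $\mathbf M$ in $O(mn^3+m^2n^2)$ operations. For dense data this is the same order of work as in the $XZ+ZX$ method.

## 3 The Jacobian on the Central Path

Condition (3) leaves much of the derivative of $\Phi$ free, even at central pairs. We now show that symmetry removes this freedom. The idea comes from Hamiltonian mechanics. Self-adjointness of $\mathbf E^{-1}\mathbf F$ means that the level sets of $\Phi$ are Lagrangian, and the map $\Theta$ below plays the role of the angle variables in Liouville's theorem [Arn89]. The proof needs none of that theory, and it assumes no invariance property of $\Phi$.

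**Theorem 1** *Let $\Phi$ be a Schur-symmetric centering function. At every central pair,*
$$\mathbf E=\mathbf K(Z),\qquad \mathbf F=\mathbf K(X).$$
*Moreover, $\mathbf E^{-1}\mathbf F-\mathbf H$, as a function of $(X,Z)$, vanishes at every central pair together with its first derivatives.*

Proof: Fix $\mu>0$. Near any point $(Z_0,\mu I)$, the equation $\Phi(X,Z)=W$ defines a $C^2$ function $X(Z,W)$ with $X(Z,\mu I)=\mu Z^{-1}$. Its derivatives are $D_WX=\mathbf E^{-1}$ and $D_ZX=-\mathbf E^{-1}\mathbf F$.

For $B\in\mathcal S^n$, consider the vector field $Z\mapsto\mathbf E(\mu Z^{-1},Z)^{-1}B$ on $\mathcal P$. By equality of mixed partial derivatives, its derivative is the derivative of $D_ZX$ with respect to $W$ in the direction $B$. It is therefore self-adjoint. As $\mathcal P$ is convex, the field is the gradient of a unique function vanishing at $I$, and this function is linear in $B$. We obtain a map $\Theta:\mathcal P\to\mathcal S^n$ with $\Theta(I)=0$ and

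$$B\bullet D\Theta(Z)U=U\bullet\mathbf E^{-1}B\qquad(B,U\in\mathcal S^n).\tag{12}$$

Suppose that $Zq=\omega q$ with $\|q\|=1$. By (3), for small $t$,
$$\Phi(\mu Z^{-1}+tqq^T,Z)=\mu I+t\omega qq^T.$$
Thus $\mathbf E^{-1}(qq^T)=qq^T/\omega$, and (12) gives $q^T(D\Theta(Z)U)q=q^TUq/\omega$. By (7), the matrix logarithm satisfies the same identity. Hence $\Gamma=\Theta-\log$ satisfies

$$q^T\big(D\Gamma(Z)U\big)q=0\quad\text{for every }U\text{ and every eigenvector }q\text{ of }Z.\tag{13}$$

The vector $q$ remains an eigenvector along the segment from $I$ to $Z$. Integrating (13) along this segment gives $q^T\Gamma(Z)q=0$.

Apply this last identity to the matrix $e^{tS}Ze^{-tS}$ and its eigenvector $e^{tS}q$, where $S$ is skew-symmetric, and differentiate at $t=0$. The term containing $D\Gamma$ vanishes by (13), leaving $(Sq)^T\Gamma(Z)q=0$. The vectors $Sq$ fill the orthogonal complement of $q$, so $\Gamma(Z)q=0$. This holds for a basis of eigenvectors, and therefore $\Theta=\log$.

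Equations (7) and (12) now give $\mathbf E=\mathbf K(Z)$. Equation (5) gives $\mathbf F=\mathbf K(X)$, because
$$\mu\,\ell(\omega_i,\omega_j)/(\omega_i\omega_j)=\ell(\mu/\omega_i,\mu/\omega_j).$$

Finally, $X(Z,W)$ and $D\log(Z)W$ have the same value and the same $W$-derivative at $W=\mu I$, for all $Z$. Their $Z$-derivatives thus agree to first order at $(Z,\mu I)$. Substituting $W=\Phi$ in the first $Z$-derivative gives $-\mathbf E^{-1}\mathbf F$, and substituting $W=\Phi_{\log}$ in the second gives $-\mathbf H$. We have just shown that $\Phi$ and $\Phi_{\log}$ agree to first order, so the last assertion follows. □

The symmetrized $XZ$ step and the NT step are both defined by equations of the form

$$\Delta X+\mathbf G(X,Z)\,\Delta Z=\nu Z^{-1}-X.\tag{14}$$

For the first, $\mathbf G=X\circledast Z^{-1}$. For the second, $\mathbf G=N\circledast N$, where $N\succ0$ and $NZN=X$. Theorem 1 shows that no fixed function of $(X,Z)$, however complicated, has either of these as its Newton equation.

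**Corollary 1** *Let $\mathbf G$ be a semialgebraic function on $\mathcal P\times\mathcal P$ with self-adjoint values. Suppose that $\mathbf GU=XZ^{-1}U$ whenever $X,Z,U$ commute with one another, and let $\nu>0$. Then there is no $C^2$ map $\Psi:\mathcal P\times\mathcal P\to\mathcal S^n$ whose Newton equation has the same solutions as (14) at every $(X,Z)$.*

Proof: For such a map, $D\Psi$ would have the same kernel as $[\mathbf I\ \ \mathbf G]$. Thus $D_X\Psi$ would be invertible and $D_Z\Psi=(D_X\Psi)\mathbf G$. Lemma 1 would then give a Schur-symmetric centering function with $\mathbf E^{-1}\mathbf F=\mathbf G$.

Take $Z=\operatorname{Diag}(\omega,1,\dots,1)$ with $\omega>1$, $X=Z^{-1}+t(e_1e_2^T+e_2e_1^T)$ and $U=e_2e_2^T$. Theorem 1, (10) and (11) give
$$\frac{d}{dt}(\mathbf GU)_{12}\Big|_{t=0}=a_{122}=\frac1{\log\omega}-\frac1{\omega-1}.$$
The left side is a semialgebraic function of $\omega$, and the right side is not. □

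## 4 Conditioning of the Jacobian

The logarithmic and arithmetic means of two numbers are comparable as long as the numbers are comparable. Near a solution, however, the eigenvalues of $Z^\mu$ split into two groups of different orders. This answers the question of the introduction.

**Theorem 2** *Suppose that Assumption 3 holds, and let $\mathbf J^\mu$ be the Jacobian at $w^\mu$ for a Schur-symmetric centering function. As $\mu\to0$, exactly $r(n-r)$ singular values of $\mathbf J^\mu$ are $\asymp1/\log(1/\mu)$, and all the others are $\asymp1$. In particular,*
$$\operatorname{cond}\mathbf J^\mu\asymp\log(1/\mu).$$

Proof: Let $\mathbf J^\mu_\circ$ be the Jacobian of the $XZ+ZX$ method at $w^\mu$. Work in an eigenbasis of $Z^\mu$, with $\omega_1\le\dots\le\omega_n$. Let $\mathbf R$ multiply the $(i,j)$ entry by
$$\frac{2\ell(\omega_i,\omega_j)}{\omega_i+\omega_j}.$$
This ratio is unchanged when each $\omega_i$ is replaced by $\mu/\omega_i$. Theorem 1 therefore gives
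$$\mathbf J^\mu=\operatorname{Diag}(\mathbf I,\mathbf I,\mathbf R)\,\mathbf J^\mu_\circ .$$
For the $r(n-r)$ pairs with $i\le r<j$, the ratio is asymptotic to $2/\log(1/\mu)$. For all other pairs with $i\le j$ it is $\asymp1$. Since $\mathbf J^\mu_\circ$ tends to the nonsingular matrix $\mathbf J_*$, multiplication by it changes singular values only by bounded factors. □

**Corollary 2** *Under the hypotheses of Theorem 2, suppose that $D\Phi$ extends continuously to $(X^*,Z^*)$. Then the Jacobian at the solution has nullity $r(n-r)$, and $D\Phi$ is not Hölder continuous there with any positive exponent.*

Proof: The nullity follows by taking limits. By (2), Hölder continuity with exponent $\alpha$ would make the smallest singular value of $\mathbf J^\mu$ of order $O(\mu^\alpha)$, contrary to Theorem 2. □

The small singular values come from off-diagonal entries that couple the ranges of $X^*$ and $Z^*$. LP has no such entries, which explains why the LP method can have both a symmetric Schur complement and a nonsingular limiting Jacobian.

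## 5 A Limit on the Convergence Rate

A singular limiting Jacobian does not by itself exclude fast convergence. To bound the rate, we need a hypothesis that holds on a neighborhood of the central path of fixed relative width. For $0<\beta<1$, let

$$\mathcal W_\beta=\{W\in\mathcal S^n:\ \|W-\mu I\|<\beta\mu\ \text{ for some }\mu>0\}.$$

**Definition 3.** A centering function is *regular with radius $\beta$* if the following hold:

1. $\Phi(QXQ^T,QZQ^T)=Q\,\Phi(X,Z)\,Q^T$ for every orthogonal $Q$.
2. For each $Z\in\mathcal P$ and $W\in\mathcal W_\beta$, the equation $\Phi(X,Z)=W$ has exactly one solution $X=X(Z,W)$ in $\mathcal P$.
3. At each such pair, $\mathbf E$ is invertible and $\mathbf E^{-1}\mathbf F$ is self-adjoint and positive definite.

The third condition guarantees that $\mathbf M$ has a Cholesky factorization whatever the constraints. By (7) and (8), $\Phi_{\log}$ is regular with every radius $\beta<1$.

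Let $\Phi$ be regular. The function $X(Z,W)$ is $C^2$, and its $Z$-derivative is self-adjoint and negative definite. Hence

$$f_W(Z)=-\int_0^1X\big(I+t(Z-I),W\big)\bullet(Z-I)\,dt$$

has gradient $-X(Z,W)$ and a positive definite Hessian. It satisfies $f_{QWQ^T}(QZQ^T)=f_W(Z)$. When $Z$ and $W$ commute, (3) and uniqueness give $X(Z,W)=WZ^{-1}$, and so

$$f_W(Z)=-W\bullet\log Z\qquad\text{if }ZW=WZ.\tag{15}$$

**Lemma 2** *Let $\Phi$ be regular with radius $\beta$, and let $W\in\mathcal W_\beta$. Then $-b^Ty+f_W(Z)$ has a unique minimizer among the dual feasible points with $Z\succ0$. Together with $X=X(Z,W)$, it forms a strictly feasible triple $w(W)$, which is a $C^1$ function of $W$. Also $w(\mu I)=w^\mu$.*

Proof: Given $Z\in\mathcal P$, let $Z'$ minimize $f_W$ among the matrices orthogonally similar to $Z$, and put $X'=X(Z',W)$. Stationarity gives $X'\bullet(SZ'-Z'S)=0$ for every skew-symmetric $S$. Thus $X'$ commutes with $Z'$, and so does $W=X'Z'$. By (15),
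$$f_W(Z)\ge f_W(Z')=-\sum_i\tau_i\log\omega_i,$$
where the $\omega_i$ are the eigenvalues of $Z$ and the $\tau_i>0$ are those of $W$ in some order.

If $X^0\succ0$ is primal feasible, then $-b^Ty=X^0\bullet Z-C\bullet X^0$ on the dual feasible set. The objective therefore tends to $+\infty$ as $Z$ becomes singular or unbounded. A minimizer exists, and it is unique by strict convexity. The stationarity condition is $\mathbf AX=b$, and the Hessian with respect to $y$ is $\mathbf M\succ0$, so the implicit function theorem applies. For $W=\mu I$, the stationarity condition holds at $w^\mu$. □

On the central path, $X$ and $Z$ commute. The next lemma shows that some nearby weighted centers have a commutator larger than $\mu$ by a logarithmic factor.

**Lemma 3** *Let $\Phi$ be regular with radius $\beta$, let $0<\gamma<\beta$, and put $W_q=I+\gamma qq^T$. For each $\mu>0$ there is a unit vector $q$ such that, at $w(\mu W_q)$,*
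$$\|XZ-ZX\|\ge\frac{\sqrt2}{\pi}\,\gamma\mu\Big(\log\operatorname{cond}Z^\mu-\frac\gamma2\Big).$$

Proof: Let $v(q)$ be the minimum value in Lemma 2 for $W=\mu W_q$, and let $v_0=-b^Ty^\mu-\mu\log\det Z^\mu$.

Suppose first that $Z^\mu q=\omega q$. Evaluating the objective at $(y^\mu,Z^\mu)$ by (15) gives
$$v(q)\le v_0-\gamma\mu\log\omega.$$
For a lower bound, put $\bar Z=Z^\mu W_q$. This matrix commutes with $W$, and $X(\bar Z,W)=X^\mu$. By convexity,
$$f_W(Z)\ge f_W(\bar Z)-X^\mu\bullet(Z-\bar Z).$$
For dual feasible $(y,Z)$ we have $X^\mu\bullet(Z-Z^\mu)=b^T(y^\mu-y)$. Also $X^\mu\bullet(\bar Z-Z^\mu)=\gamma\mu$. Hence
$$\begin{aligned}v(q)&\ge-b^Ty^\mu+f_W(\bar Z)+\gamma\mu\\&=v_0-\gamma\mu\log\omega-\mu\big((1+\gamma)\log(1+\gamma)-\gamma\big)\\&\ge v_0-\gamma\mu\log\omega-\tfrac12\gamma^2\mu.\end{aligned}$$
If $q_1,q_n$ are orthonormal eigenvectors for the smallest and largest eigenvalues of $Z^\mu$, it follows that

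$$v(q_1)-v(q_n)\ge\gamma\mu\big(\log\operatorname{cond}Z^\mu-\gamma/2\big).\tag{16}$$

Let $S=q_nq_1^T-q_1q_n^T$. The curve $e^{\varphi S}q_1$, $0\le\varphi\le\pi/2$, joins $q_1$ to $q_n$. Since the minimizer is stationary, the derivative of $v$ along this curve may be computed with $Z$ held fixed. Orthogonal invariance gives
$$\Big|\frac{dv}{d\varphi}\Big|=\Big|\frac d{dh}f_W\big(e^{-hS}Ze^{hS}\big)\Big|_{h=0}=|X\bullet(ZS-SZ)|\le\sqrt2\,\|XZ-ZX\|.$$
Now apply the mean value theorem to (16). □

**Theorem 3** *Suppose that Assumption 3 holds and that $\Phi$ is regular with radius $\beta$. For every norm $|\cdot|$ on triples,*

$$\limsup_{w\to w^*}\ \frac{|w^+(0)-w^*|}{|w-w^*|}\,\log\frac1{|w-w^*|}\ \ge\ 1,\tag{17}$$

*where $w$ ranges over the strictly feasible triples with $\Phi(X,Z)\in\mathcal W_\beta$.*

Proof: Suppose not. Then there are $0<c<1$ and $0<\epsilon<e^{-2}$ such that

$$|w^+(0)-w^*|\le\frac{c\,|w-w^*|}{\log(1/|w-w^*|)}\tag{18}$$

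for all such triples with $|w-w^*|<\epsilon$. Choose $\mu_0$ with $|w^{\mu_0}-w^*|<\epsilon$. By continuity, there is $\gamma\in(0,\beta)$ such that $|w(\mu_0W_q)-w^*|<\epsilon$ for every unit vector $q$.

Fix $q$, and put $u(t)=w(\mu_0e^{-t}W_q)-w^*$. Along this curve the linear constraints hold and $d\Phi/dt=-\Phi$. Its velocity is therefore the Newton step with target zero, so that
$$\frac d{dt}\big(e^tu\big)=e^t\big(w^+(0)-w^*\big).$$
As long as $|u|<\epsilon$, inequality (18) and Gronwall's lemma give

$$|u(t)|\le|u(0)|\exp\Big(-t+\int_0^t\frac{c\,ds}{\log(1/|u(s)|)}\Big).\tag{19}$$

We use (19) three times. First, the integrand is at most $1/2$, so $|u(t)|\le|u(0)|e^{-t/2}$. The curve therefore never leaves the $\epsilon$-ball, and $\log(1/|u(t)|)\ge2+t/2$.

Second, inserting this bound gives $|u(t)|\le\epsilon e^{-t}(1+t/4)^2$, and hence
$$\log(1/|u(t)|)\ge2+t-2\log(1+t/4).$$

Third, the integral in (19) is now at most $c\log(1+t)+O(1)$. Thus $|u(t)|=O\big(e^{-t}(1+t)^c\big)$, uniformly in $q$.

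Since $X^*$ and $Z^*$ commute, $\|XZ-ZX\|=O(|u|)$. We conclude that $\|XZ-ZX\|=O\big(\mu(\log(1/\mu))^c\big)$ at $w(\mu W_q)$, uniformly in $q$. This contradicts Lemma 3, because $\operatorname{cond}Z^\mu\asymp1/\mu$ and $c<1$. □

In particular, no regular centering function satisfies an estimate $|w^+(0)-w^*|=O(|w-w^*|^p)$ with $p>1$, on any problem satisfying Assumption 3. For the $XZ+ZX$ method this estimate holds with $p=2$, and it underlies [AHO96, Corollary 1].

Theorem 3 concerns the worst case of a single step. It does not exclude faster convergence along special sequences, such as those kept very close to the central path by extra centering steps. Nor does it apply to methods that only approximate the Jacobian.

## 6 The Logarithmic Mean Method

In this section $\Phi=\Phi_{\log}$. We show that the constant in (17) is best possible, and that a rate of the same order is achieved by a polynomial algorithm. Proximity to the central path is measured by

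$$\delta(w,\nu)=\|\nu^{-1}Z^{1/2}XZ^{1/2}-I\|,$$

which depends only on $\nu$ and the eigenvalues of $XZ$. The first estimate is independent of $n$ and of the conditioning of $Z$.

**Lemma 4** *Let $w$ be strictly feasible, with $\delta=\delta(w,\nu)<1/2$. Then*
$$\mathbf H\succeq(1-2\delta)\,\nu\,Z^{-1}\circledast Z^{-1},$$
*so that $\mathbf M\succ0$. If $\delta\le1/10$, then $w^+(\nu)$ is strictly feasible and $\delta(w^+(\nu),\nu)\le5\delta^2$.*

Proof: Put $V=\nu^{-1}Z^{1/2}XZ^{1/2}-I$. The operator $\mathbf H$ is linear in $X$, and it equals $\nu Z^{-1}\circledast Z^{-1}$ when $X=\nu Z^{-1}$. By (10),
$$\nu^{-1}Z^{1/2}\,\mathbf H(Z^{1/2}SZ^{1/2})\,Z^{1/2}=S+\mathbf VS,$$
where, in an eigenbasis of $Z$,
$$(\mathbf VS)_{ik}=\sum_j\big(\omega_ka_{ijk}V_{ij}S_{jk}+\omega_ia_{kji}S_{ij}V_{jk}\big).$$
The coefficients lie in $(0,1)$ by (11). Taking absolute values entrywise gives $\|\mathbf VS\|\le2\delta\|S\|$, which proves the first assertion.

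Now let $P=\nu^{-1}Z^{1/2}\Delta XZ^{1/2}$ and $S=Z^{-1/2}\Delta ZZ^{-1/2}$. Feasibility gives $P\bullet S=0$, and (9) reads
$$P+S+\mathbf VS=-V.$$
Taking the inner product with $S$ gives $\|S\|\le\delta/(1-2\delta)\le\frac54\delta\le\frac18$. In this scaling the new iterates are $I-S-\mathbf VS$ and $I+S\succ0$. Hence
$$\delta(w^+(\nu),\nu)=\big\|S^2+(I+S)^{1/2}(\mathbf VS)(I+S)^{1/2}\big\|\le\Big(\frac{25}{16}+\frac98\cdot\frac52\Big)\delta^2\le5\delta^2.$$
As this is less than one, the new $X$ is also positive definite. □

The local analysis compares (9) with the $XZ+ZX$ equation. The two coefficient operators are not close, but their large differences act only on a block in which the new error is very small.

**Lemma 5** *Suppose that Assumption 3 holds. Let $w$ be strictly feasible with $\delta(w,\mu)\le1/4$, and let $0\le\nu\le\mu$. Put*
$$L=\log(1/\mu),\qquad\rho=\|w-w^*\|,\qquad d=(D_X,d_y,D_Z)=w^+(\nu)-w^*.$$
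*Then, uniformly as $\mu\to0$, we have $\mu=O(\rho)$, $\rho=O(\sqrt\mu)$, and*

$$\|d\|=O(\nu+\rho/L),\tag{20}$$

$$\|Q_1^TD_ZQ_1\|+\|Q_2^TD_XQ_2\|=O(\nu+\rho^2).\tag{21}$$

*If $\nu=0$, then also*

$$\|\mathbf J_*d\|\le\frac{\|X\circ Z\|}{L}+O(\eta),\qquad\text{where }\ \eta=\frac\rho{L^2}+\frac{\rho^3}{\mu L}.\tag{22}$$

Proof: *Orders of magnitude.* Since $X\bullet Z\asymp\mu$, compactness and uniqueness of the solution give $\rho\to0$ uniformly. Since $X^*Z^*=0$, we have $XZ=O(\rho)$, and hence $\mu=O(\rho)$. The identity $\|X^{1/2}Z^{1/2}\|^2=X\bullet Z$ gives $XZ=O(\sqrt\mu)$, so $\rho=O(\sqrt\mu)$ by (1). In particular, $\eta=O(\rho/L)$, while $\rho^2$ and $\rho\mu L$ are $O(\eta)$.

Work in an eigenbasis of $Z$ with $\omega_1\le\dots\le\omega_n$. Assign the first $r$ indices to group 1 and the rest to group 2, and denote the corresponding blocks by $U_{[11]}$, $U_{[12]}$ and so on. From $\frac34\mu Z^{-1}\preceq X\preceq\frac54\mu Z^{-1}$ and $\rho\to0$, we see that $\omega_i\asymp\mu$ in group 1 and $\omega_i\asymp1$ in group 2. Together with $XZ=O(\rho)$, this gives
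$$X_{[11]}=O(1),\qquad X_{[12]}=O(\rho),\qquad X_{[22]}=O(\mu).$$
The number $g_{ij}$ is $\asymp1/\mu$, $\asymp L$ or $\asymp1$ according as two, one or none of its indices belong to group 1.

*Comparison with the $XZ+ZX$ equation.* Define $\mathbf TU=Z\circ(\mathbf HU)-X\circ U$. Applying $Z\circledast I$ to (9) gives

$$Z\circ\Delta X+X\circ\Delta Z+\mathbf T\Delta Z=\nu I-X\circ Z.\tag{23}$$

By (10), $\mathbf TU$ is the symmetric part of the matrix whose $(i,k)$ entry is
$$\sum_j\theta_{ijk}X_{ij}U_{jk},\qquad\theta_{ijk}=(\omega_i+\omega_k)a_{ijk}-1.$$
The coefficients have the following sizes.

| Groups of $(i,j,k)$ | Size of $\theta_{ijk}X_{ij}$ |
|---|---|
| $(1,1,1)$ | $O(1)$ |
| $(2,1,1)$ | $O(\rho/(\mu L))$ |
| $(1,1,2)$, $(2,2,1)$ | $O(\mu L)$ |
| $(1,2,1)$, $(1,2,2)$, $(2,1,2)$, $(2,2,2)$ | $O(\rho)$ |

Indeed, (11) gives $\theta_{ijk}=O(1)$ unless $i$ is in group 2 and $k$ is in group 1. This proves the first and last rows. The bound $g_{ijk}\le g_{jk}/\omega_i$ gives $\theta_{ijk}=O(1/(\mu L))$ for type $(2,1,1)$ and $\theta_{ijk}=O(L)$ for type $(2,2,1)$. For type $(1,1,2)$, use
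$$0\le g_{ij}-\omega_kg_{ijk}=\int_0^\infty\frac{t\,dt}{(\omega_i+t)(\omega_j+t)(\omega_k+t)}\le g_{jk}.$$
It gives $\omega_ka_{ijk}=1+O(\mu L)$, and hence $\theta_{ijk}=O(\mu L)$.

Write $\mathbf T=\mathbf T_0+\mathbf T_1+\mathbf T_2$, where $\mathbf T_0$ contains the terms in the first row of the table and $\mathbf T_1$ those in the second. Both $\mathbf T_0U$ and $\mathbf T_1U$ depend only on $U_{[11]}$. The first lies in the $[11]$ block and the second in the off-diagonal blocks. The operator $\mathbf T_2$ has norm $O(\rho+\mu L)$, and the diagonal blocks of $\mathbf T_2U$ are $O(\rho\|U\|)$.

Let $(U_X,U_Z)=(X-X^*,Z-Z^*)$. Substituting $\Delta X=D_X-U_X$ and $\Delta Z=D_Z-U_Z$ in (23), and using $X^*\circ Z^*=0$, we obtain

$$Z\circ D_X+X\circ D_Z+\mathbf TD_Z=\nu I+Y,\qquad Y=U_X\circ U_Z+\mathbf TU_Z.\tag{24}$$

*The right side of (24).* The matrix $Z^*$ has rank $n-r$, its $[22]$ block has a bounded inverse, and its $[12]$ block is $O(\rho)$. Therefore
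$$Z^*_{[11]}=Z^*_{[12]}(Z^*_{[22]})^{-1}Z^*_{[21]}=O(\rho^2),$$
and $(U_Z)_{[11]}=Z_{[11]}+O(\rho^2)$.

From $\mathbf HZ=X$ we get $\mathbf TZ=0$. Since $Z$ is diagonal, the $[11]$ block of $\mathbf T_2Z$ is zero, and so $\mathbf T_0Z=0$. For $k\le r<i$, the formula in (11) gives
$$(\mathbf T_1Z)_{ik}=\tfrac12\theta_{ikk}\,\omega_kX_{ik}=(X\circ Z)_{ik}\big(L^{-1}+O(L^{-2})\big).$$
Let $\boldsymbol\Pi$ be the orthogonal projection onto the off-diagonal blocks. We have shown that

$$Y_{[11]},\,Y_{[22]}=O(\rho^2),\qquad Y=L^{-1}\boldsymbol\Pi(X\circ Z)+O(\eta).\tag{25}$$

*The left side of (24).* Its $[22]$ block is $Z_{[22]}\circ(D_X)_{[22]}+O(\rho\|d\|)$. Its $[11]$ block is
$$Z_{[11]}\circ\big(\mathbf H_0(D_Z)_{[11]}\big)+O(\rho\|d\|),$$
where $\mathbf H_0$ is the compression of $\mathbf H$ to that block. By Lemma 4, $\|\mathbf H_0^{-1}\|=O(\mu)$, while $\|(Z_{[11]}\circledast I)^{-1}\|=O(1/\mu)$. Consequently

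$$\|(D_Z)_{[11]}\|+\|(D_X)_{[22]}\|=O(\nu+\rho^2+\rho\|d\|).\tag{26}$$

Using (26), the table, and $\rho^2=O(\mu)$, we find
$$\begin{aligned}\|\mathbf TD_Z\|&=O\Big(\big(1+\tfrac\rho{\mu L}\big)(\nu+\rho^2+\rho\|d\|)+(\rho+\mu L)\|d\|\Big)\\&=O\Big(\nu+\frac{\nu\rho}{\mu L}+\eta+\frac{\|d\|}L\Big).\end{aligned}$$

*Conclusion.* The triple $d$ satisfies the homogeneous linear constraints, so $\mathbf J_*d=(0,0,Z\circ D_X+X\circ D_Z)+O(\rho\|d\|)$. Thus (24) and (25) give
$$\mathbf J_*d=\big(0,0,L^{-1}\boldsymbol\Pi(X\circ Z)\big)+O\Big(\nu+\frac{\nu\rho}{\mu L}+\eta+\frac{\|d\|}L\Big).$$
Since $\mathbf J_*$ is nonsingular, the term $\|d\|/L$ can be absorbed. As $\nu\le\mu$, this proves (20), and substituting (20) back proves (22). Finally, the spectral projector of $Z$ for group 1 differs from $Q_1Q_1^T$ by $O(\rho)$. Changing to the latter projector alters the norms in (26) by $O(\rho\|d\|)$, so (21) follows from (20) and (26). □

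The proof identifies the leading error of a step with target zero: the off-diagonal blocks of $X\circ Z$ are divided by $\log(1/\mu)$.

**Theorem 4** *Suppose that Assumption 3 holds and that $0<\beta\le1/4$. For $\Phi_{\log}$ and the norm $|u|=\|\mathbf J_*u\|$, the upper limit in (17) equals one.*

Proof: Let $W=\Phi_{\log}(X,Z)$ satisfy $\|W-\mu I\|<\beta\mu$. In an eigenbasis of $Z$ we have $X_{ij}=W_{ij}/\ell(\omega_i,\omega_j)$. The inequality $\ell(a,b)\ge\sqrt{ab}$ gives $\delta(w,\mu)\le\beta$. Hence $\mu\to0$ as $w\to w^*$, and Lemma 5 applies.

The same formula for $X_{ij}$ gives $X\circ Z=O(\mu L)$, so $\rho=O(\mu L)$ by (1). Since also $\mu=O(\rho)$, we have $\log(1/|w-w^*|)/L\to1$ and $\eta=O(\rho/L^2)$. Now (1) and (22) give
$$|w^+(0)-w^*|\le(1+o(1))\,|w-w^*|/L.$$
Thus the upper limit is at most one, and Theorem 3 gives equality. □

To obtain an algorithm, we use a discrete form of the largest step rule known from linear complementarity problems [Gon97]. The iterate is a strictly feasible $w$ together with a number $\mu$ satisfying $\delta(w,\mu)\le1/20$. Call $\sigma\in(0,1]$ *acceptable* if $w^+(\sigma\mu)$ is strictly feasible and $\delta(w^+(\sigma\mu),\sigma\mu)\le1/20$.

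**Logarithmic Mean Iteration.**

1. Form $\mathbf M=\mathbf A\mathbf H\mathbf A^T$, and use its Cholesky factorization to compute $w^+(0)$ and $w^+(\mu)$. Stop if $w^+(0)$ is a solution.
2. Set $\sigma=1-1/(25\sqrt n)$. While $\sigma/2$ is acceptable, replace $\sigma$ by $\sigma/2$.
3. Replace $w$ by $w^+(\sigma\mu)=(1-\sigma)w^+(0)+\sigma w^+(\mu)$, and $\mu$ by $\sigma\mu$.

Step 2 requires no further Newton systems. It is finite, because otherwise $w^+(0)$ would be a limit of feasible triples with duality gap tending to zero.

**Theorem 5** *Let $w_0$ be strictly feasible with $\delta(w_0,\mu_0)\le1/20$. The iteration is well defined, and for $0<\epsilon\le n\mu_0$ it reduces the duality gap below $\epsilon$ in $O(\sqrt n\log(2n\mu_0/\epsilon))$ steps, with an absolute implied constant.*

*If Assumption 3 holds and the iteration does not stop, then the errors $\rho_k=\|w_k-w^*\|$ satisfy*

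$$\rho_{k+1}=O\Big(\frac{\rho_k}{\log(1/\rho_k)}\Big)\quad(k\to\infty),\qquad\qquad\rho_k\le\frac{c^k}{k!}\quad(k\ge1),$$

*where $c$ depends on the SDP and the starting point.*

Proof: For the initial value of $\sigma$,
$$\delta(w,\sigma\mu)\le\frac{\delta(w,\mu)+(1-\sigma)\sqrt n}{\sigma}\le\frac{1/20+1/25}{24/25}<\frac1{10}.$$
This value is acceptable by Lemma 4. Thus $\mu_k\le(1-1/(25\sqrt n))^k\mu_0$. Since $X\bullet Z\le2n\mu$ at every iterate, the first assertion follows.

Now let Assumption 3 hold, and use the notation of Lemma 5. We claim that there is a constant $\kappa$ such that, for small $\mu$, every $\sigma\in(0,1]$ with $\nu=\sigma\mu\ge\kappa\rho^2$ is acceptable. Write

$$w^+(\nu)-w^\nu=(1-\sigma)\big(w^+(0)-w^*\big)+\sigma\big(w^+(\mu)-w^\mu\big)+\xi.\tag{27}$$

Here $\xi=(1-\sigma)w^*+\sigma w^\mu-w^\nu$, which is $O(\sigma\mu^2)$ by (2). We estimate the three terms in the local norm $\|\cdot\|_\nu$ of the Appendix.

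The inverses of $X^\nu$ and $Z^\nu$ have norm $O(1/\nu)$. Hence $\|\xi\|_\nu=O(\mu)$.

The definition of $\xi$ also gives $X^\nu\succeq\sigma(1-O(\mu))X^\mu$, and likewise for $Z$. By Lemma 4, $\delta(w^+(\mu),\mu)\le1/80$. Lemma 6 of the Appendix therefore yields
$$\big\|\sigma(w^+(\mu)-w^\mu)\big\|_\nu\le(1+O(\mu))\,\big\|w^+(\mu)-w^\mu\big\|_\mu\le\frac{1+O(\mu)}{26}.$$

For the remaining term, (2) and the bound on the inverses show that $X^\nu\succeq c_1(X^*+\nu I)$ and $Z^\nu\succeq c_1(Z^*+\nu I)$ for a constant $c_1>0$. Apply (20) and (21) with target zero, and partition in the basis $[Q_1\ Q_2]$. The two blocks in (21) receive weight $O(1/\nu)$ in the local norm, and all other blocks receive weight $O(1/\sqrt\nu)$. Thus
$$\|w^+(0)-w^*\|_\nu=O\Big(\frac{\rho^2}\nu+\frac\rho{L\sqrt\nu}\Big)=O\Big(\frac1\kappa+\frac1{L\sqrt\kappa}\Big).$$

For a large fixed $\kappa$ and all small $\mu$, the norm of (27) is therefore at most $1/21$. By Lemma 6, $w^+(\nu)$ is strictly feasible and
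$$\delta(w^+(\nu),\nu)\le\frac1{21}+\frac1{4\cdot21^2}<\frac1{20}.$$
This proves the claim.

When Step 2 ends, $\sigma/2$ is not acceptable. Hence $\mu_{k+1}<2\kappa\rho_k^2$ for large $k$, and (20) gives
$$\rho_{k+1}=O\Big(\rho_k^2+\frac{\rho_k}{\log(1/\mu_k)}\Big)=O\Big(\frac{\rho_k}{\log(1/\mu_k)}\Big).$$
The first stated estimate follows from $\mu_k=O(\rho_k)$. The second follows because $\log(1/\mu_k)$ grows at least linearly in $k$, so that $\rho_{k+1}=O(\rho_k/(k+1))$. □

On a fixed problem satisfying Assumption 3, an error of $\epsilon$ is thus reached in $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations as $\epsilon\to0$. The convergence is Q-superlinear even though the neighborhood has fixed width and no separate centering steps are taken. Theorems 3 and 4 establish sharpness for one step with target zero; we do not claim a matching lower bound on the iteration count. All the results concern exact arithmetic, and the method has not been tested numerically.

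## Appendix. Two Measures of Proximity

For $u=(U_X,u_y,U_Z)$ define

$$\|u\|_\nu=\big\|(X^\nu)^{-1/2}U_X(X^\nu)^{-1/2}\big\|+\big\|(Z^\nu)^{-1/2}U_Z(Z^\nu)^{-1/2}\big\|.$$

By Assumption 2, this is a norm on the triples satisfying the homogeneous linear constraints. The comparisons between local norms in Section 6 use the fact that $\|B^{-1/2}UB^{-1/2}\|^2=\operatorname{tr}(B^{-1}UB^{-1}U)$ does not increase when $B\succ0$ increases in the semidefinite order. Estimates of the following kind are standard; a proof is included to fix the constants.

**Lemma 6** *Let $w$ satisfy the linear constraints, and put $h=\|w-w^\nu\|_\nu$. If $h<1$, then $w$ is strictly feasible and $\delta(w,\nu)\le h+h^2/4$. Conversely, if $w$ is strictly feasible and $\delta=\delta(w,\nu)<1/2$, then $h\le3\delta/(1-2\delta)$.*

Proof: Let $P$ and $S$ be the two scaled matrices in the definition of $h$. Then $h=\|P\|+\|S\|$ and $P\bullet S=0$. The triple is strictly feasible exactly when $I+P$ and $I+S$ are positive definite. In that case $XZ/\nu$ is similar to $(I+P)(I+S)$, so
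$$\delta=\|G\|,\qquad G=S+(I+S)^{1/2}P(I+S)^{1/2}.$$
The first assertion follows from $\|G\|\le\|S\|+(1+\|S\|)\|P\|\le h+h^2/4$.

For the converse, let $T=S(I+S)^{-1}$, with eigenvalues $t_i<1$. Since $P\bullet S=0$,
$$\delta\|T\|\ge G\bullet T=S\bullet T=\sum_i\frac{t_i^2}{1-t_i}\ge\frac{\|T\|^2}{1+\|T\|}.$$
Thus $\|T\|\le\delta/(1-\delta)$, and $S=T(I-T)^{-1}$ has norm at most $\delta/(1-2\delta)$. Finally, $P=(I-T)^{1/2}G(I-T)^{1/2}-T$ has norm at most $2\delta/(1-\delta)$. Adding the two bounds completes the proof. □
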